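# Global Optimality in Graduated Non-Convexity for Robust Rotation Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graduated non-convexity (GNC) is a standard method for outlier-robust estimation. It solves a least squares problem and then slowly deforms the squared loss into a bounded one. The method often succeeds when most measurements are outliers, but its target objective has many spurious local minima, and its success in this regime has lacked a proof. We prove that GNC with the Geman–McClure loss converges to the global minimum in robust rotation averaging, without an initial guess. If each pair among $n$ rotations is measured with probability $p$, and a measurement is an inlier with probability $q$ and uniformly random otherwise, it suffices that $npq^2\gtrsim\log n$ and that the inlier noise is small relative to the final scale of the loss. In particular, the fraction of outliers may tend to one.

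## 1 Introduction

Bounded losses are a natural defense against outliers, because no single measurement can contribute much to the objective. They are also non-convex, and a local method started at a poor estimate tends to fit the wrong measurements. The usual remedy is *graduated non-convexity* (Blake and Zisserman, 1987; Black and Rangarajan, 1996), which starts from least squares and follows the solution while the loss is deformed. GNC is widely used for registration and pose estimation (Zhou et al., 2016; Yang et al., 2020). Yang et al. report that it tolerates 70–80% outliers, and note that it comes with no guarantee of global optimality.

A basic high-dimensional problem of this kind is *rotation averaging*, also called synchronization over $G=SO(d)$. Given measurements $Y_{ij}$ of the relative rotations $R_iR_j^\top$ on the edges $E$ of a graph, one solves
$$
\min_{X\in G^n}\ \sum_{\{i,j\}\in E}\frac{\sigma^2\,r_{ij}(X)^2}{\sigma^2+r_{ij}(X)^2},\qquad r_{ij}(X)=\|X_i-Y_{ij}X_j\|_F, \tag{1}
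$$
at a small target scale $\sigma=\bar\sigma$. This is the Geman–McClure objective. GNC lowers $\sigma$ from $\infty$ to $\bar\sigma$ and updates the estimate by weighted least squares along the way. Two questions arise:

1. *When most measurements are outliers, does a path of isolated global minimizers of (1) connect the least squares solution to the ground truth?*
2. *Can GNC follow this path with an explicit schedule, in polynomially many steps?*

We answer both affirmatively in the standard random corruption model. The landscape is not benign, since at small scales every spanning tree of the graph produces a local minimum. However, at each scale, all suboptimal critical points lie a fixed amount above the optimal value. A suitable schedule avoids them.

**Remark 1.** With noiseless inliers, one can also detect outliers by searching for cycles whose measurements multiply exactly to the identity. This works in some regimes that we do not cover, but it says nothing about problem (1). Our subject is the optimization method used in practice, and our guarantee holds with noise.

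### 1.1 Our Contributions

1. We prove that GNC (Algorithm 1) converges to the global minimizer of (1) when $npq^2\gtrsim\log n$ (Theorem 1). A slow schedule works for any inner solver that is at least as good as one gradient step, including exact weighted least squares. With gradient steps, the annealing rate can be independent of $n$.
2. For noiseless inliers, we obtain exact recovery after $O(q^{-1}\log n)$ iterations (Corollary 1). The best previous condition that we know for a non-convex optimization method in this model is $np^2q^7\gtrsim\log n$ (Liu et al., 2023).
3. We show that (1) has many spurious minima (Proposition 1), and that a gap independent of $\sigma$ separates them from the global minimum (Theorem 2).

The proof has three steps. We first write the Geman–McClure loss as a squared distance in an infinite-dimensional representation of $G$, whose geometry is controlled uniformly in $\sigma$. We then use a leave-one-out argument to show that no vertex is misled by its outliers. Finally, we bound the effect of one change of scale, which determines the schedule.

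### 1.2 Related Work

**GNC and reweighted least squares.** Peng et al. (2023) prove that variants of GNC converge to stationary points. Convergence to the ground truth is known for reweighting schemes in linear and generalized linear regression (Mukhoty et al., 2019, 2023; Peng et al., 2022, 2023), in scalar translation synchronization (Huang et al., 2017), and in subspace recovery with an unsquared loss (Lerman et al., 2025). To our knowledge, no earlier result shows that GNC globally minimizes a bounded loss in rotation averaging.

**Robust synchronization.** Singer (2011) studied the corruption model used here. In it, the eigenvector method becomes informative when $npq^2$ is of order one, but is not exact. The convex relaxation of Wang and Singer (2013) is provably exact when roughly half or more of the measurements are inliers. Cycle-edge message passing (Lerman and Shi, 2022) permits small $q$, but its guarantee uses triangles and needs at least $np^2\gtrsim\log n$. Longer cycles of fixed length weaken this requirement, while still needing degrees polynomial in $n$ (Li et al., 2024). Liu et al. (2023) analyze a subgradient method for the unsquared loss. Maunu and Lerman (2023) treat a minority of adversarial outliers, given a suitable initialization.

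**Techniques.** Expanding a synchronization objective in group representations is an idea of Bandeira et al. (2020), Perry et al. (2018), and Gao and Zhao (2019). For the squared loss, Bandeira et al. (2017) gave the dual certificate that we use, and Zhong and Boumal (2018) and Ling (2022) developed the leave-one-out analysis. Choosing a schedule so that each warm start lies in the next basin is the argument of Hazan et al. (2016) and Deng et al. (2023). Our main new ingredient is a set of estimates that do not deteriorate as $\sigma\to0$.

## 2 Preliminaries

Fix $d\ge2$ and let $n\ge2$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $d$.

**The measurement model.** Let $R\in G^n$ be unknown. Independently for each pair $i<j$:

- with probability $pq$, we observe an *inlier* $Y_{ij}=R_iN_{ij}R_j^\top$;
- with probability $p(1-q)$, we observe an *outlier* $Y_{ij}$ drawn from the Haar measure on $G$;
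- otherwise the pair is not in $E$.

We set $Y_{ji}=Y_{ij}^\top$. The noise matrices $N_{ij}=N_{ji}^\top\in G$ are arbitrary but fixed in advance. Independent random noise is covered by conditioning. The objective is unchanged by a common rotation $X\mapsto XQ=(X_iQ)_i$. Uniqueness and convergence are always meant up to this symmetry.

**The standing assumption.** For a target scale $\bar\sigma\in(0,1]$ and a sufficiently small constant $c$, we assume
$$
\gamma:=\sqrt{\frac{\log n}{npq^2}}\le c,\qquad 
\eta:=\max_i\frac1n\sum_{j\ne i}\min\Big\{1,\frac{\|N_{ij}-I\|_F}{\bar\sigma}\Big\}\le c. \tag{2}
$$
The second condition constrains only an average. It allows a small constant fraction of the $N_{ij}$ at each vertex to be gross errors, even mutually consistent ones.

**The homotopy.** We index scales by $M=1+2d/\sigma^2$ and write $\bar M=1+2d/\bar\sigma^2$. Up to a positive factor, (1) is
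$$
F_M(X)=\frac1{npq}\sum_{\{i,j\}\in E}\omega_M\Big(\frac{r_{ij}(X)^2}{2d}\Big),\qquad \omega_M(u)=\frac{2Mu}{1+(M-1)u}.
$$
Thus $F_1$ is the least squares objective. The other end of the homotopy is not benign.

**Proposition 1.** *Fix the data and a spanning tree of $E$, and let $X$ fit the edges of the tree exactly. Every neighborhood of $X$ contains a local minimizer of $F_M$ for all sufficiently large $M$.*

Distinct spanning trees made of outliers almost surely give distinct points $X$, so each yields its own local minimum.

## 3 Graduated Non-Convexity and Its Convergence to the Global Optimum

The Geman–McClure weights at $X$, and the associated descent direction, are
$$
w_{ij}=\Big(1+\frac{(M-1)\,r_{ij}(X)^2}{2d}\Big)^{-2},\qquad 
\Gamma_i=\sum_{j:\{i,j\}\in E}w_{ij}\operatorname{skew}(X_i^\top Y_{ij}X_j), \tag{3}
$$
where $\operatorname{skew}(H)=(H-H^\top)/2$. One Riemannian gradient step for the weighted least squares problem is
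$$
\mathrm{Step}_M(X)_i=X_i\exp\big(\Gamma_i/(4np)\big).
$$

> **Algorithm 1: GNC for rotation averaging.**
>
> **Input:** target scale $\bar\sigma$ and annealing rate $\kappa>0$.
>
> Set $M_0=1$ and let $X^0$ minimize $F_1$. For $k=1,2,\dots$:
> 1. Set $M_k=\min\{(1+\kappa)M_{k-1},\bar M\}$.
> 2. Compute the weights (3) at $X^{k-1}$ and $M_k$. Let $S_k(X)=\sum_E w_{ij}r_{ij}(X)^2$.
> 3. Choose any $X^k$ with $S_k(X^k)\le S_k(\mathrm{Step}_{M_k}(X^{k-1}))$.

Minimizing $S_k$ exactly in Line 3 gives the update of Yang et al. (2020). The cheapest choice is the gradient step itself, which costs $O(n+|E|)$ operations. The starting point $X^0$ is obtained from a semidefinite program (Theorem 2(iii)). The target scale is reached after $K=\lceil\log\bar M/\log(1+\kappa)\rceil$ iterations.

**Theorem 1.** *Assume (2), and suppose that either*

- *(a) $\kappa\le cq^2/\sqrt n$, with arbitrary choices in Line 3; or*
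- *(b) $\kappa\le q/32$, with $X^k=\mathrm{Step}_{M_k}(X^{k-1})$.*

*With probability at least $1-Kn^{-10}$, the objective $F_{\bar M}$ has a unique global minimizer $Z$, the iterates converge to $Z$, and*
$$
F_{\bar M}(X^k)-F_{\bar M}(Z)\le 8n\,e^{-q(k-K)/128}\qquad\text{for all }k\ge K.
$$
*Moreover, $\min_{Q\in G}\max_i\|Z_iQ-R_i\|_F\le C\bar\sigma(\gamma+\eta)$.*

The theorem applies to any fixed outlier rate below one on graphs of logarithmic degree. For fixed $q$, this density is optimal up to a constant: if $npq\le\frac12\log n$, then with high probability some vertex has no inlier measurement. On the complete graph, the inlier fraction may be as small as $C\sqrt{\log n/n}$.

**Corollary 1.** *Suppose that $\gamma\le c$ and $N_{ij}=I$ for all pairs. Run variant (b) with $\kappa=q/32$ and $\bar\sigma=n^{-10}$. With probability at least $1-n^{-5}$, after $O(q^{-1}\log n)$ iterations the edges with residual at most $\bar\sigma$ are exactly the inliers. They form a connected graph, and so determine $R$ exactly.*

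**Remark 2.** We have not optimized the constants. We do not claim that the logarithm in (2) is necessary as $q\to0$, or that exact inner solves require the slower schedule (a). The truncated least squares version of GNC is not covered.

## 4 A Detailed Analysis of the Landscape Along the Path

Replacing $X_i$ by $R_i^\top X_i$ and $Y_{ij}$ by $R_i^\top Y_{ij}R_j$, we may assume $R=\mathbf I:=(I,\dots,I)$. In this section $M$ is fixed. The proofs are in Appendix A.

**The loss as a squared distance.** For $m\ge1$, let $V_m\subseteq(\mathbb R^d)^{\otimes m}$ be the orthogonal complement of the vectors fixed by every $g^{\otimes m}$, $g\in G$. Let $\mathcal A$ be the algebra of sequences $x=(x_m)_{m\ge1}$ of operators on the spaces $V_m$ whose operator norms grow at most polynomially. Define
$$
a_m=\tfrac1M\big(1-\tfrac1M\big)^{m-1},\qquad \tau(x)=\sum_m a_md^{-m}\operatorname{tr}x_m,\qquad \|x\|_s=\tau\big((x^\top x)^{s/2}\big)^{1/s}.
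$$
When $M=1$ we keep only $m=1$. Write $\|x\|=\|x\|_2$ and $\langle x,y\rangle=\tau(x^\top y)$. Since $\tau(1)\le1$, the norms increase with $s$. Hölder's inequality gives $\|xy\|\le\|x\|_4\|y\|_4$.

The *lift* of $g\in G$ is $\hat g=(g^{\otimes m}|_{V_m})_m$. It is an orthogonal representation, so multiplication by $\hat g$ on either side preserves all the norms. Its Haar average is zero. For skew-symmetric $\Omega$, define $L_\Omega$ by $\widehat{e^{s\Omega}}=e^{sL_\Omega}$. Let $P_g$ be the orthogonal projection onto the tangent space $\{\hat gL_\Omega\}$. Note that $P_g\hat g=0$.

**Lemma 1.** *There is $\Lambda=\Lambda(d)\ge1$, independent of $M$, such that for all $g,h\in G$ and skew-symmetric $\Omega$:*

- *(i) $\|\hat g-\hat h\|^2=\omega_M(\|g-h\|_F^2/2d)$ and $\|L_\Omega\|^2=M\|\Omega\|_F^2/d$.*
- *(ii) $\|\hat g-\hat h\|_4\le\Lambda\|\hat g-\hat h\|$ and $\|L_\Omega\|_4\le\Lambda\|L_\Omega\|$.*
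- *(iii) $\|(1-P_g)(\hat h-\hat g)\|\le\Lambda\|\hat h-\hat g\|^2$.*
- *(iv) If $\|\hat g-\hat h\|<1$, then $\|g-h\|_F\le\sqrt{2d/M}\,\|\hat g-\hat h\|$.*

For $D\in\mathcal A^n$ and a symmetric matrix $W\in\mathcal A^{n\times n}$, put
$$
\|D\|^2=\sum_i\|D_i\|^2,\quad \|D\|_\infty=\max_i\|D_i\|,\quad \|D\|_*^2=\sum_i\|D_i\|_4^2,\quad |W|=\sup_{D\neq0}\frac{\|WD\|}{\|D\|_*}.
$$
For $X,Z\in G^n$, Lemma 1(ii) and $\|\hat g\|_4\le1$ give
$$
\|W(\hat X-\hat Z)\|\le\Lambda|W|\,\|\hat X-\hat Z\|,\qquad \|W\hat X\|\le|W|\sqrt n. \tag{4}
$$

Let $J$ be the matrix with all entries $1/n$, and define $F^W(X)=-\langle\hat X,(J+W)\hat X\rangle$. Let $A_{ij}=\hat Y_{ij}/(npq)$ on the edges and $A_{ij}=0$ elsewhere. By Lemma 1(i),
$$
F_M(X)=\frac1{npq}\sum_{\{i,j\}\in E}\|\hat X_i-\hat Y_{ij}\hat X_j\|^2=\text{const}+F^{W_*}(X),\qquad W_*:=A-J .
$$
Hence the robust objective is a least squares objective in the lifted variables.

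**A criterion for global optimality.** Define
$$
\operatorname{dist}(X,Z)=\min_{Q\in G}\|\widehat{XQ}-\hat Z\|,\qquad \operatorname{osc}(X)=\max_{i,j}\|\hat X_i-\hat X_j\|.
$$
We call $X$ and $Z$ *aligned* if the minimum is attained at $Q=I$. Given $W$, let
$$
v(X)=(J+W)\hat X-\hat X,\qquad t(X)_i=P_{X_i}v(X)_i .
$$
The Riemannian gradient of $F^W$ in the lifted metric is $-2t(X)$. We call $X$ *$\varepsilon$-regular for $W$* if $\operatorname{osc}(X)\le\varepsilon$ and $\|W\hat X\|_\infty\le\varepsilon$. In that case $\|v(X)\|_\infty\le2\varepsilon$. All these norms are invariant under a common rotation.

Since $\|\hat X_i\|=\|\hat Z_i\|$, any two configurations satisfy, with $D=\hat X-\hat Z$,
$$
F^W(X)-F^W(Z)=\|D\|^2-\langle D,(J+W)D\rangle-2\langle D,v(Z)\rangle. \tag{5}
$$
Below, $\varepsilon_0\in(0,1)$ is a sufficiently small constant depending only on $\Lambda$. Lemmas 2–4 assume $|W|\le\varepsilon_0$.

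**Lemma 2.** *If $X$ and $Z$ are aligned and $\operatorname{osc}(Z)\le\varepsilon_0$, then $D=\hat X-\hat Z$ satisfies $\|(J+W)D\|\le0.72\|D\|$.*

**Lemma 3.** *Let $Z$ be an $\varepsilon_0$-regular critical point of $F^W$. Then for every $X\in G^n$,*
$$
\tfrac14\operatorname{dist}(X,Z)^2\le F^W(X)-F^W(Z)\le2\operatorname{dist}(X,Z)^2. \tag{6}
$$
*If also $\operatorname{dist}(X,Z)\le\varepsilon_0$, then $\|t(X)\|\ge\frac14\operatorname{dist}(X,Z)$.*

**Lemma 4.** *If $Z$ minimizes $F^W$ and is aligned with $\mathbf I$, then $\|\hat Z-\hat{\mathbf I}\|_\infty\le24|W|+3\|W\hat Z\|_\infty$.*

**The effect of the outliers.** It remains to bound $\|W_*\hat Z\|_\infty$ at a minimizer $Z$, which depends on the data. Write $W_*=B+\Delta$, where $B=\mathbb EA-J$ and $\Delta=A-\mathbb EA$. Let $\Delta^{(l)}$ be $\Delta$ with row and column $l$ set to zero, and let $W_*^{(l)}=B+\Delta^{(l)}$. Note that $|\Delta^{(l)}|\le|\Delta|$.

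**Lemma 5.** *Assume (2) and $M\le\bar M$. For a constant $C_0\ge1$ and $\zeta:=C_0(\gamma+\eta)$, the following hold.*

- *(i) $\|B\hat X\|_\infty\le\zeta$ for every $X$.*
- *(ii) Outside an event of probability $n^{-20}$, all degrees are at most $2np$ and $|B|+|\Delta|\le\zeta$.*
- *(iii) Let $X'$ be independent of the data on the pairs containing $l$. Outside the event in (ii) and a further event of probability $n^{-20}$, we have $\|(\Delta-\Delta^{(l)})\hat X'\|\le\zeta$.*

The $l$-th entry of the vector in (iii) is $(\Delta\hat X')_l$. So when these bounds hold, (4) gives, for every $X$,
$$
\|(W_*\hat X)_l\|\le2\zeta+\Lambda\zeta\operatorname{dist}(X,X'). \tag{7}
$$
We choose $c$ in (2) last, so that $\zeta$ is as small as needed relative to all other constants. This also forces $n$ to be large.

**Theorem 2.** *Assume (2), fix $M\in[1,\bar M]$, and let $Z^{(l)}$ minimize $F^{W_*^{(l)}}$. With probability at least $1-n^{-15}$, the bounds of Lemma 5(ii) hold, and:*

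- *(i) $F_M$ has a unique minimizer $Z$. It is $C\zeta$-regular for $W_*$, satisfies (6), and has $\operatorname{dist}(Z,Z^{(l)})\le10\zeta$ for all $l$. After alignment, $\|\hat Z-\hat{\mathbf I}\|_\infty\le C\zeta$.*
- *(ii) If $F_M(X)-F_M(Z)\le\varepsilon_0^2/4$, then $\|t(X)\|^2\ge(F_M(X)-F_M(Z))/32$. In particular, every other critical point lies more than $\varepsilon_0^2/4$ above the minimum.*
- *(iii) If $M=1$, then $ZZ^\top$ is the unique maximizer of $\operatorname{tr}(A\Xi)$ over positive semidefinite $\Xi\in\mathbb R^{nd\times nd}$ with identity diagonal blocks.*

Here and below, a minimizer of $F^W$ is selected as a measurable function of $W$. Thus $Z^{(l)}$ is independent of the data on the pairs containing $l$.

## 5 Convergence Analysis: From Slow to Fast Schedules

The uniqueness and error bound in Theorem 1 follow from Theorem 2(i) at $\bar M$ and Lemma 1(iv), because $\sqrt{2d/\bar M}\le\bar\sigma$. By (6), convergence of the values implies convergence of the iterates. It remains to prove the rate. Both parts use the following identity, valid for $M'=(1+\kappa')M$ with $\kappa'\ge0$:
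$$
\omega_{M'}=\frac{(1+\kappa')\,\omega_M}{1+\kappa'\omega_M/2}. \tag{8}
$$

### 5.1 Slow schedule: Arbitrary inner solver

We keep the objective below the gap of Theorem 2(ii).

**Lemma 6.** *For $W=W_*$, we have $t(X)_i=\hat X_iL_{\Gamma_i}/(npq)$. If all degrees are at most $2np$, then every choice in Line 3 satisfies*
$$
F_{M_k}(X^k)\le F_{M_k}(X^{k-1})-\tfrac q4\|t(X^{k-1})\|^2,
$$
*where $t$ and the norm are taken at scale $M_k$.*

**Proof of Theorem 1(a).** Apply Theorem 2 at $M_0,\dots,M_K$. The total failure probability is at most $(K+1)n^{-15}$. Define
$$
e_k=F_{M_k}(X^k)-\min F_{M_k},\qquad \tilde e_k=F_{M_k}(X^{k-1})-\min F_{M_k}.
$$

Fix $k$, measure distances at scale $M_{k-1}$, and let $H=F_{M_k}-F_{M_{k-1}}$. By (8), the change in the loss on one edge is a $4\kappa$-Lipschitz function of the old loss, which lies in $[0,4]$. It is therefore a $16\kappa$-Lipschitz function of $\|\hat X_i-\hat Y_{ij}\hat X_j\|$. Summing over edges and using the degree bound,
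$$
|H(X)-H(X')|\le\frac{16\kappa}{npq}\cdot2np\sum_i\|\hat X_i-\hat X'_i\|.
$$
Hence $H$ is $\ell$-Lipschitz for $\operatorname{dist}$, with $\ell=32\kappa\sqrt n/q$.

Let $Z$ minimize $F_{M_{k-1}}$. By (6), every $X$ satisfies
$$
F_{M_k}(X)-F_{M_k}(Z)\ge\tfrac14\operatorname{dist}(X,Z)^2-\ell\operatorname{dist}(X,Z)\ge-\ell^2 .
$$
Also by (6), $F_{M_k}(X^{k-1})-F_{M_k}(Z)\le e_{k-1}+2\ell\sqrt{e_{k-1}}$. Together these give
$$
\sqrt{\tilde e_k}\le\sqrt{e_{k-1}}+\ell .
$$
Whenever $\sqrt{\tilde e_k}\le\varepsilon_0/2$, Lemma 6 and Theorem 2(ii) give $e_k\le(1-q/128)\tilde e_k$.

The bound on $\kappa$ ensures $256\ell/q\le\varepsilon_0/2$. We claim that $\sqrt{e_k}+\ell\le256\ell/q$ for all $k$. This holds for $k=0$ because $e_0=0$. If it holds for $k-1$, then
$$
\sqrt{e_k}\le(1-q/256)\,\frac{256\ell}q=\frac{256\ell}q-\ell,
$$
which proves the claim. For $k>K$ the scale is constant, so $\tilde e_k=e_{k-1}$ and $e_k\le(1-q/128)^{k-K}$. ∎

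### 5.2 Fast schedule: Gradient steps

With a faster schedule the iterates may lie above the gap. We show that they remain regular. Put $\lambda=q/4$ and define the gradient map $T^W$ of $F^W$ by
$$
\widehat{T^W(X)_i}=\hat X_i\exp\big(\lambda\hat X_i^\top t(X)_i\big).
$$
This map commutes with common rotations, and $T^{W_*}=\mathrm{Step}_M$ by Lemma 6.

**Lemma 7.** *Suppose that $|W|\le\varepsilon_0$, that $X$ is $\varepsilon_0$-regular for $W$, and that $X'$ is $\varepsilon_0$-regular for $W'$. Then*
$$
\begin{aligned}
\operatorname{osc}(T^WX)&\le(1-\lambda/4)\operatorname{osc}(X)+2.02\,\lambda\|W\hat X\|_\infty,\\
\operatorname{dist}(T^WX,T^{W'}X')&\le(1-\lambda/4)\operatorname{dist}(X,X')+2\lambda\|(W-W')\hat X'\|.
\end{aligned}
$$

**Proof of Theorem 1(b).** For each vertex $l$, let $X^{0,l}$ be the minimizer $Z^{(l)}$ at scale $1$. Let $X^{k,l}=T^{W_*^{(l)}}X^{k-1,l}$, computed at scale $M_k$. This sequence is independent of the data on the pairs containing $l$.

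We apply Theorem 2 at the scales $1$ and $\bar M$. We also apply Lemma 5 at scale $M_k$ to $X^{k-1,l}$, for all $l$ and all $k\le K+n$. The total failure probability is at most $Kn^{-10}$.

We claim that, for a constant $C_1\ge64$ and all $1\le k\le K+n$,
$$
\operatorname{osc}(X^{k-1})\le C_1\zeta,\qquad \max_l\operatorname{dist}(X^{k-1},X^{k-1,l})\le C_1\zeta\qquad\text{at scale }M_k. \tag{9}
$$
By (8), passing to the next scale multiplies lifted distances by at most $1+\kappa\le1+\lambda/8$. So the case $k=1$ follows from Theorem 2(i).

Assume (9) for some $k<K+n$. Then (7) gives $\|W_*\hat X^{k-1}\|_\infty\le3\zeta$. By (4), (9) and Lemma 5(iii), we also have
$$
\operatorname{osc}(X^{k-1,l})\le3C_1\zeta,\qquad \|W_*^{(l)}\hat X^{k-1,l}\|_\infty\le5\zeta .
$$
Both points are therefore $\varepsilon_0$-regular, and Lemma 7 applies. After one step and one change of scale, both quantities in (9) are at most
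$$
(1+\lambda/8)\big[(1-\lambda/4)C_1\zeta+7\lambda\zeta\big]\le(1-\lambda/8)C_1\zeta+8\lambda\zeta\le C_1\zeta .
$$
This proves (9). With (7), it shows that $X^{k-1}$ is $\varepsilon_0$-regular for all $k\le K+n$.

The minimizer $Z$ of $F_{\bar M}$ is regular and is fixed by $T^{W_*}$. Lemma 7 with $W=W'=W_*$ gives
$$
\operatorname{dist}(X^k,Z)\le2\sqrt n\,(1-q/16)^{k-K} \tag{10}
$$
for $K\le k\le K+n$. Since $nq\ge\gamma^{-2}\log n$, the right side at $k=K+n$ is at most $1/n\le\zeta$. By (4), every point within distance $\zeta$ of $Z$ is $\varepsilon_0$-regular. Hence (10) continues to hold for all later $k$. The upper bound in (6) now gives the stated rate. ∎

## A Technical Proofs

### A.1 Proof of Lemma 1

By invariance, take $g=I$. Let $\Omega$ have eigenvalues $\mathrm i\alpha_1,\dots,\mathrm i\alpha_d$, and let $\alpha$ be uniform on the symmetric multiset $\{\alpha_1,\dots,\alpha_d\}$. Draw $m$ from the law $(a_m)$, and let $\theta$ be a sum of $m$ independent copies of $\alpha$.

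The eigenvalues of the generator on $(\mathbb R^d)^{\otimes m}$ are the sums of $m$ eigenvalues of $\Omega$. The discarded fixed vectors have eigenvalue zero. Hence
$$
\|\varphi(L_\Omega)\|_s^s=\mathbb E|\varphi(\mathrm i\theta)|^s\qquad\text{whenever }\varphi(0)=0 .
$$
We have $\mathbb Em=M$, $\mathbb Em(m-1)\le2M^2$ and $\mathbb E\alpha^4\le d(\mathbb E\alpha^2)^2$. Therefore
$$
\mathbb E\theta^2=M\|\Omega\|_F^2/d,\qquad 
\mathbb E\theta^4=M\,\mathbb E\alpha^4+3\,\mathbb E[m(m-1)]\,(\mathbb E\alpha^2)^2\le(d+6)(\mathbb E\theta^2)^2 .
$$
This proves both claims about $L_\Omega$.

Now write $h=e^\Omega$ with all $|\alpha_j|\le\pi$, and let $u=\|h-I\|_F^2/2d=\mathbb E(1-\cos\alpha)$. Summing a geometric series gives
$$
\|\hat h-1\|^2=2-2\,\mathbb E(1-u)^m=\omega_M(u)\ge\min\{Mu,1\}.
$$
This proves (i) and (iv).

Suppose $Mu\le1$. Since $1-\cos\alpha\ge2\alpha^2/\pi^2$, we have $\|L_\Omega\|^2\le5Mu\le5\|\hat h-1\|^2$. Then (ii) and (iii) follow from
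$$
\|\hat h-1\|_4\le\|L_\Omega\|_4,\qquad \|\hat h-1-L_\Omega\|\le\tfrac12\|L_\Omega\|_4^2 .
$$
If $Mu>1$, then $1\le\|\hat h-1\|\le\|\hat h-1\|_4\le2$, and both claims are immediate. ∎

### A.2 Proof of Lemma 2

Let $U_i=Z_i^\top X_i$ and $\tilde D_i=\hat U_i-1$, so that $D_i=\hat Z_i\tilde D_i$. The rotation $Q=U_j^\top$ is a candidate in the definition of $\operatorname{dist}$. Thus $\|D\|^2\le\sum_i\|\tilde D_i-\tilde D_j\|^2$ for each $j$. Averaging over $j$ gives
$$
\|D\|^2\le2\|D\|^2-2\|J\tilde D\|^2,
$$
so $\|J\tilde D\|\le2^{-1/2}\|D\|$.

Next, $D_i=\hat Z_1\tilde D_i+(\hat Z_i-\hat Z_1)\tilde D_i$. By Hölder's inequality and Lemma 1(ii), the last term has norm at most $\Lambda^2\varepsilon_0\|D_i\|$. With (4),
$$
\|(J+W)D\|\le(2^{-1/2}+\Lambda^2\varepsilon_0+\Lambda\varepsilon_0)\|D\|\le0.72\|D\|.\qquad∎
$$

### A.3 Proof of Lemma 3

Align $X$ with $Z$ and let $D=\hat X-\hat Z$. Since $Z$ is critical, $P_{Z_i}v(Z)_i=0$. Lemma 1(iii) then gives $|\langle D,v(Z)\rangle|\le2\Lambda\varepsilon_0\|D\|^2$. Substituting this bound and Lemma 2 into (5) proves (6).

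Now suppose $\|D\|\le\varepsilon_0$. We have $v(Z)-v(X)=D-(J+W)D$, so $\|v(X)\|_\infty\le4\varepsilon_0$. Split $v(X)$ into $t(X)$ and its normal part, and apply Lemma 1(iii) at each $X_i$. This gives
$$
0.28\|D\|^2\le\langle D,v(Z)-v(X)\rangle\le6\Lambda\varepsilon_0\|D\|^2+\|D\|\,\|t(X)\| ,
$$
and hence $\|t(X)\|\ge\|D\|/4$. ∎

### A.4 Proof of Lemma 4

Let $D=\hat Z-\hat{\mathbf I}$. Apply (5) with base point $\mathbf I$, where $v(\mathbf I)=W\hat{\mathbf I}$. By optimality, Lemma 2 and (4),
$$
0\ge0.28\|D\|^2-2|W|\sqrt n\,\|D\|.
$$
Hence $\|D\|\le8|W|\sqrt n$ and $\|JD\|_\infty\le8|W|$. So $y=(J+W)\hat Z$ satisfies
$$
\|y_i-1\|\le8|W|+\|W\hat Z\|_\infty .
$$

Replacing the single rotation $Z_i$ by $I$ cannot decrease $F^W$. Therefore
$$
2\langle D_i,y_i\rangle\ge\langle D_i,(1/n+W_{ii})D_i\rangle\ge-\Lambda\varepsilon_0\|D_i\|^2 .
$$
Since $2\langle D_i,1\rangle=-\|D_i\|^2$, we obtain $(1-\Lambda\varepsilon_0)\|D_i\|\le2\|y_i-1\|$. Thus $\|D_i\|\le3\|y_i-1\|$. ∎

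### A.5 Proof of Lemma 5

*The mean.* Lifted outliers have mean zero. Hence $B_{ij}=(\hat N_{ij}-1)/n$ for $i\ne j$, and $B_{ii}=-1/n$. For $M\le\bar M$, Lemma 1(i) gives
$$
\|\hat N_{ij}-1\|\le2\min\{1,\|N_{ij}-I\|_F/\bar\sigma\}.
$$
The symmetric scalar matrix $b_{ij}=\|B_{ij}\|_4$ therefore has row sums, and so operator norm, at most $2\Lambda\eta+1/n\le2\Lambda\eta+\gamma$. Since $\|(BD)_i\|\le\sum_jb_{ij}\|D_j\|_4$, this number bounds both $\|B\hat X\|_\infty$ and $|B|$.

*The fluctuation.* The degree bound follows from Chernoff's inequality, because $np\ge\gamma^{-2}\log n$. Choose an even integer $\nu\ge4$ with $\log n\le\nu\le2\log n$. Let $\Delta_m$ be the $m$-th component of $\Delta$, acting on $V_m^n$, and set
$$
\|\Delta\|_\nu^\nu=\sum_ma_md^{-m}\operatorname{tr}\Delta_m^\nu .
$$
Let $s\in(2,4]$ satisfy $1/\nu+1/s=1/2$. Hölder's inequality for Schatten norms, followed by Hölder's inequality in $m$, gives
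$$
\|\Delta D\|^2\le\|\Delta\|_\nu^2\,\Big\|\sum_iD_i^\top D_i\Big\|_{s/2}\le\|\Delta\|_\nu^2\sum_i\|D_i^\top D_i\|_2=\|\Delta\|_\nu^2\,\|D\|_*^2 .
$$
So $|\Delta|\le\|\Delta\|_\nu$.

The matrix Khintchine inequality (see Mackey et al., 2014) states that, for fixed symmetric matrices $H_e$ and independent random signs $\epsilon_e$,
$$
\mathbb E\operatorname{tr}\Big(\sum_e\epsilon_eH_e\Big)^\nu\le\nu^{\nu/2}\operatorname{tr}\Big(\sum_eH_e^2\Big)^{\nu/2}.
$$
Symmetrize $\Delta_m$ and apply this conditionally on the data, with $H_e$ the part of $A_m$ belonging to the pair $e$. The matrix $\sum_eH_e^2$ is block diagonal, and its $i$-th block is $\deg(i)/(npq)^2$ times the identity. We sum over $m$, using $\dim V_m\le d^m$ and the binomial moment bound $\mathbb E\deg(i)^k\le(np+k)^k$. The result is
$$
\mathbb E\|\Delta\|_\nu^\nu\le n\Big(\frac{2\sqrt{2\nu np}}{npq}\Big)^\nu\le(C\gamma)^\nu .
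$$
By Markov's inequality, $|\Delta|\le e^{21}C\gamma$ except with probability $n^{-21}$. This proves (ii).

*One row.* For independent centered vectors $\xi_j$ in a Hilbert space, with $\|\xi_j\|\le b$ and $\sum_j\mathbb E\|\xi_j\|^2\le V$, Bernstein's inequality (Pinelis and Sakhanenko, 1986) states that
$$
\mathbb P\Big(\Big\|\sum_j\xi_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2bx/3}\Big).
$$
Condition on $X'$ and take $\xi_j=\Delta_{lj}\hat X_j'$, $b=2/(npq)$ and $V=1/(npq^2)$. Then $\|(\Delta\hat X')_l\|\le C\gamma$ except with probability $n^{-20}$. The other entries of $(\Delta-\Delta^{(l)})\hat X'$ are $\Delta_{il}\hat X'_l$, and together they have norm at most $|\Delta|$. Taking $C_0$ large proves (iii). ∎

### A.6 Proof of Theorem 2

We start with a stability estimate. Suppose that $Z$ satisfies (6) for $W$, and that $Z'$ minimizes $F^{W+H}$, where $|H|\le2\zeta$. Align them and let $D=\hat Z'-\hat Z$. Then
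$$
\tfrac14\|D\|^2\le F^W(Z')-F^W(Z)\le\langle\hat Z',H\hat Z'\rangle-\langle\hat Z,H\hat Z\rangle=2\langle D,H\hat Z'\rangle-\langle D,HD\rangle .
$$
Since $|\langle D,HD\rangle|\le2\Lambda\zeta\|D\|^2\le\|D\|^2/20$, this gives
$$
\operatorname{dist}(Z,Z')\le10\|H\hat Z'\|. \tag{11}
$$

*Part (i).* We turn on the perturbation gradually. For $k=0,\dots,n$, let $W_k=\frac knW_*$ and $W_k^{(l)}=\frac knW_*^{(l)}$. Let $Z^k$ and $Z^{k,l}$ be the corresponding minimizers. Apply Lemma 5 to all the $Z^{k,l}$. The failure probability is at most $n^{-15}$.

Whenever $\|W_*\hat Z^k\|_\infty\le4\zeta$, Lemma 4 shows that $Z^k$ is $C\zeta$-regular for $W_k$, so it satisfies (6). We prove by induction the stronger bound
$$
\|W_*\hat Z^k\|_\infty\le3\zeta .
$$
The minimizers for $W_0=0$ are the constant configurations. Hence $\operatorname{dist}(Z^0,Z^{0,l})=0$, and the base case follows from (7).

Assume the bound for $k-1$. By (11) with $H=W_*/n$, and by (4), we have $\operatorname{dist}(Z^{k-1},Z^k)\le10\zeta$. Therefore
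$$
\|W_*\hat Z^k\|_\infty\le3\zeta+10\Lambda\zeta^2\le4\zeta,
$$
and $Z^k$ satisfies (6). We may now apply (11) with $H=W_k^{(l)}-W_k$. By Lemma 5(iii), $\operatorname{dist}(Z^k,Z^{k,l})\le10\zeta$ for every $l$. Then (7) gives
$$
\|W_*\hat Z^k\|_\infty\le2\zeta+10\Lambda\zeta^2\le3\zeta,
$$
which closes the induction. The case $k=n$, with Lemmas 3 and 4, proves (i).

*Part (ii).* If $F_M(X)-F_M(Z)\le\varepsilon_0^2/4$, then $\operatorname{dist}(X,Z)\le\varepsilon_0$ by (6). Lemma 3 gives
$$
\|t(X)\|^2\ge\tfrac1{16}\operatorname{dist}(X,Z)^2\ge\tfrac1{32}\big(F_M(X)-F_M(Z)\big).
$$

*Part (iii).* For $M=1$ we have $\hat g=g$. All norms on $\mathcal A$ are then equivalent up to factors depending on $d$, so $\|W_*\|_{\rm op}\le C\zeta$. Regard $Z$ as an $nd\times d$ matrix. By criticality, the blocks
$$
\Theta_i=(AZ)_iZ_i^\top=I+v(Z)_iZ_i^\top
$$
are symmetric. The matrix $\Sigma=\operatorname{diag}(\Theta_i)-A$ satisfies $\Sigma Z=0$ and $\|\Sigma-(I-J)\|_{\rm op}\le C\zeta$. By Weyl's inequality, it has at most $d$ eigenvalues below $1/2$. So $\Sigma\succeq0$, and its kernel is the range of $Z$.

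Every feasible $\Xi$ satisfies $\operatorname{tr}(AZZ^\top)-\operatorname{tr}(A\Xi)=\operatorname{tr}(\Sigma\Xi)\ge0$. Equality forces $\Xi=ZHZ^\top$ for some $d\times d$ matrix $H$. The diagonal constraint then forces $H=I$. ∎

### A.7 Proof of Lemma 6

Let $S=\sum_Ew_{ij}r_{ij}^2$, with the weights frozen at $X$. Since $\omega_M$ is concave and $\omega_M'(r_{ij}(X)^2/2d)=2Mw_{ij}$,
$$
F_M(X')-F_M(X)\le\frac M{d\,npq}\big(S(X')-S(X)\big), \tag{12}
$$
with equality to first order at $X$.

Along the curve $s\mapsto(X_ie^{s\Omega_i})_i$, the derivative of $S$ at zero is $-2\sum_i\langle\Omega_i,\Gamma_i\rangle_F$. The derivative of $F_M$ is $-2\sum_i\langle\hat X_iL_{\Omega_i},t(X)_i\rangle$. Comparing them by Lemma 1(i) gives the formula for $t$. In particular,
$$
\|t(X)\|^2=\frac M{d(npq)^2}\sum_i\|\Gamma_i\|_F^2 .
$$

Along the same curve, the second derivative of $r_{ij}^2$ is at most $4(\|\Omega_i\|_F^2+\|\Omega_j\|_F^2)$. Since $w_{ij}\le1$ and the degrees are at most $2np$, the second derivative of $S$ is at most $8np\sum_i\|\Omega_i\|_F^2$. Hence the choice $\Omega_i=\Gamma_i/(4np)$ decreases $S$ by at least $\sum_i\|\Gamma_i\|_F^2/(4np)$. Any choice in Line 3 does at least as well, and (12) completes the proof. ∎

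### A.8 Proof of Lemma 7

We first treat one vertex. Let $\Psi(g,y)=\hat g\exp(\lambda\hat g^\top P_gy)$. Suppose that $y-\hat g$, $y'-\hat g'$ and $\delta=\hat g-\hat g'$ all have norm at most $4\varepsilon_0$. We claim that
$$
\|\Psi(g,y)-\Psi(g',y')\|\le(1-0.99\lambda)\|\delta\|+1.01\lambda\|y-y'\|. \tag{13}
$$

By Lemma 1(ii), the isometries $L_\Omega\mapsto\hat gL_\Omega$ and $L_\Omega\mapsto\hat g'L_\Omega$ differ by at most $\Lambda^2\|\delta\|$ in operator norm. So $\|P_g-P_{g'}\|_{\rm op}\le2\Lambda^2\|\delta\|$. Put $\xi=P_g(y-\hat g)$ and $\xi'=P_{g'}(y'-\hat g')$. Using Lemma 1(iii),
$$
\begin{aligned}
\xi-\xi'&=P_g(y-y')-P_g\delta+(P_g-P_{g'})(y'-\hat g')\\
&=P_g(y-y')-\delta+O(\varepsilon_0\|\delta\|).
\end{aligned}
$$

Let $L=\lambda\hat g^\top\xi$ and $L'=\lambda\hat g'^\top\xi'$. Both are of the form $L_\Omega$ and have norm at most $4\lambda\varepsilon_0$. From $\hat g(L-L')=\lambda(\xi-\xi')-\delta L'$ we get
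$$
\|L-L'\|\le C\lambda(\|\delta\|+\|y-y'\|).
$$
For the remainder $\rho(L)=e^L-1-L$, Duhamel's formula gives
$$
\rho(L)-\rho(L')=\int_0^1\big[e^{sL}(L-L')e^{(1-s)L'}-(L-L')\big]\,ds .
$$
Its norm is at most $(\|L\|_4+\|L'\|_4)\|L-L'\|_4\le C\varepsilon_0\|L-L'\|$. Also $\|\delta\rho(L')\|\le2\|\delta\|_4\|L'\|_4\le C\lambda\varepsilon_0\|\delta\|$. Since $\Psi(g,y)=\hat g+\lambda\xi+\hat g\rho(L)$, we conclude that
$$
\Psi(g,y)-\Psi(g',y')=(1-\lambda)\delta+\lambda P_g(y-y')+O\big(\lambda\varepsilon_0(\|\delta\|+\|y-y'\|)\big).
$$
This proves (13).

Now let $y=(J+W)\hat X$ and $y'=(J+W')\hat X'$. Apply (13) to $(X_i,y_i)$ and $(X_j,y_j)$. Since $\|y_i-y_j\|\le2\|W\hat X\|_\infty$, this gives the first bound.

For the second, align $X$ and $X'$, and let $D=\hat X-\hat X'$. The rotation that matches their first entries leaves every entry within $2\varepsilon_0$. Hence the optimal rotation leaves some entry within $2\varepsilon_0$, and so $\|D\|_\infty\le4\varepsilon_0$. By Lemma 2,
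$$
\|y-y'\|\le0.72\|D\|+\|(W-W')\hat X'\|.
$$
Apply (13) at every vertex and use the triangle inequality in $\ell_2$. Since $0.99-1.01\cdot0.72>1/4$, the second bound follows. ∎

### A.9 Proof of Corollary 1

Here $\eta=0$ and $K=O(q^{-1}\log n)$. By (10), a further $O(q^{-1}\log n)$ iterations give $\operatorname{dist}(X^k,Z)\le\zeta$. Theorem 2(i) and Lemma 1(iv) then give $\max_i\|X^k_i-I\|_F\le\bar\sigma/4$, after a common rotation.

Every inlier therefore has residual at most $\bar\sigma/2$. An outlier can have residual at most $\bar\sigma$ only if $\|Y_{ij}-I\|_F\le2\bar\sigma$. This ball has Haar measure at most $C\bar\sigma$, so with probability $1-Cn^{-8}$ it contains no outlier.

The inliers form an Erdős–Rényi graph with $npq\ge\gamma^{-2}\log n$. It is connected with probability at least $1-n^{-10}$. Multiplying the measurements along a spanning tree recovers $R$. The failure probabilities sum to at most $n^{-5}$. ∎

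### A.10 Proof of Proposition 1

Hold the first rotation fixed to remove the symmetry. Let $b$ be the number of edges with nonzero residual at $X$. Choose a small closed ball around $X$ on which these $b$ residuals stay positive. At each point of its boundary, some edge of the tree also has nonzero residual. By compactness, at least $b+1$ residuals there exceed a fixed positive number.

As $\sigma\to0$, the sum $\sum_Er_{ij}^2/(\sigma^2+r_{ij}^2)$ is at most $b$ at $X$, while its minimum on the boundary eventually exceeds $b+1/2$. Its minimum over the ball is then attained in the interior. This point is a local minimizer of $F_M$. ∎
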